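# Spurious Stationary Points in Graphical Nonconvex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sun, Tan, Liu and Zhang (2017) estimate a sparse Gaussian graphical model by a sequence of convex programs that starts at the graphical lasso and ends at the oracle estimator. We ask where else this sequence can stop. With $n$ observations of $d$ variables, we show that every other stationary point has a vertex of very large degree. Under a growth condition on the true graph, this degree is at least of order $n/\log^3 d$. Without the growth condition, it is at least of order $\min(n^{3/4},n/\log^3 d)$. If the growth condition holds and $d$ is at most a small multiple of $n$, the oracle estimator is the only stationary point, and the sequence reaches it from every initial value. We impose no side constraint and no bound on the concavity of the penalty. For $d\ge 2n$ we construct a spurious strict local minimizer of degree $n$. Under the growth condition, the dimension threshold is therefore sharp up to a constant, and the degree threshold up to logarithms.

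**Keywords**: Folded concave penalty, Gaussian graphical model, Oracle estimator, Sparsity pattern, Stationary point.

## 1 Introduction

Let $X\in\mathbb R^{n\times d}$ have independent $N(0,\Sigma^*)$ rows, and put $\widehat\Sigma=X^{\mathrm T}X/n$. The conditional independence graph of the variables is the off-diagonal support $S$ of $\Theta^*=(\Sigma^*)^{-1}$. If $S$ were known, one would use the oracle estimator $\widehat\Theta^\circ$, which minimizes
$$\mathcal L(\Theta)=\langle\Theta,\widehat\Sigma\rangle-\log\det\Theta$$
over positive definite matrices supported on $S$ and the diagonal. Graphical nonconvex optimization aims to recover this estimator from the problem
$$\min_{\Theta\succ0}\Big\{\mathcal L(\Theta)+\sum_{i\ne j}p_\lambda(|\Theta_{ij}|)\Big\},\tag{1.1}$$
where $p_\lambda$ is a bounded concave penalty, such as the SCAD (Fan and Li, 2001) or the MCP (Zhang, 2010).

Much of the theory for (1.1) concerns one particular solution. Lam and Fan (2009) proved that a good local minimizer exists. Fan, Feng and Wu (2009) applied the local linear approximation of Zou and Li (2008). Fan, Xue and Zou (2014) showed that it finds $\widehat\Theta^\circ$ when started within entrywise distance $O(\lambda)$ of the truth. Sun et al. (2017) established a contraction property and suggested that a poor start does no harm. Their proof, however, begins with uniform weights, so its first iterate is the graphical lasso.

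Results covering all stationary points use a side constraint (Loh and Wainwright, 2015, 2017). In the second of these papers, $\|\Theta\|_2$ is constrained to be so small that the problem becomes convex. For least squares, uniqueness among sparse local solutions follows from sparse eigenvalue conditions (Zhang and Zhang, 2012). That argument does not transfer to (1.1). The Hessian $\Theta^{-1}\otimes\Theta^{-1}$ vanishes at infinity, so the objective is nonconvex even on a model with one edge.

This lack of curvature suggests a way for the algorithm to fail. Large entries are unpenalized, unpenalized entries can create large eigenvalues, and large eigenvalues amplify noise into large entries. How dense must a set of false edges be to sustain itself in this way? Entrywise bounds on the gradient exclude large eigenvalues when $d\lesssim\sqrt{n/\log d}$. We show that the relevant scale is $n$. Under the assumptions of Section 3, including the growth condition and a minimal signal strength,
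$$\Theta\text{ is stationary}\quad\Longrightarrow\quad \Theta=\widehat\Theta^\circ\ \text{ or }\ \deg(\Theta)\gtrsim \frac{n}{\log^3 d},$$
and the second alternative disappears when $d\le cn$.

There are too many graphs of such degree for a union bound. Instead, we show that the false edges are essentially determined by the upper part of the spectrum of $\Theta$. This part has a short description, and the likelihood penalizes it by more than the noise can gain from a description of that length.

Section 2 defines stationarity. Section 3 states the positive results, Section 4 gives the converse, and Section 5 discusses what remains open. The appendices contain the proofs.

**Notation**: We write $\|\cdot\|_2$, $\|\cdot\|_{\mathrm F}$ and $\|\cdot\|_{\max}$ for the spectral, Frobenius and entrywise maximum norms. A *pattern* is a symmetric set $G\subseteq\{1,\dots,d\}^2$ containing the diagonal, and $G_{\rm off}$ is its off-diagonal part. The matrix $A_G$ agrees with $A$ on $G$ and vanishes elsewhere. The *degree* of a pattern or matrix is the largest number of elements or nonzero entries in a row. We put $s=|S|$, let $s_{\max}$ be the largest number of neighbors of a vertex in the true graph, and set
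$$\sigma=\sqrt{\log d/n},\qquad \xi=\widehat\Sigma-\Sigma^*.$$
Constants $c,C$ depend only on $\kappa,\alpha_0,\alpha_1$ below and may change between occurrences. Throughout, $d\ge3$.

## 2 Fixed Points of the Sequential Convex Approximation

Let $\mathrm w:[0,\infty)\to[0,1]$ be nonincreasing, with $\mathrm w(\alpha_0\lambda)\ge1/2$ and $\mathrm w(\alpha_1\lambda)=0$ for constants $\alpha_0,\alpha_1>0$. Put $p_\lambda(x)=\lambda\int_0^x\mathrm w$. This is the weight class of Sun et al. (2017). It contains the SCAD, the MCP and the capped $\ell_1$ penalty with any fixed shape parameter. The sequential convex approximation is
$$\Theta^{(\ell)}=\operatorname*{argmin}_{\Theta\succ0}\Big\{\mathcal L(\Theta)+\lambda\sum_{i\ne j}\mathrm w\big(|\Theta^{(\ell-1)}_{ij}|\big)|\Theta_{ij}|\Big\}.\tag{2.1}$$
Fix $\gamma=4\kappa\max(1,1/\alpha_0,\alpha_1)$, where $\kappa$ is the constant in Assumption 3.1.

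**Definition 2.1** (Stationary Point)**.** A matrix $\Theta\succ0$ is stationary if $Z=\Theta^{-1}-\widehat\Sigma$ has zero diagonal and, for $i\ne j$:

- $|Z_{ij}|\le\gamma\lambda$ and $Z_{ij}\Theta_{ij}\ge0$;
- $|Z_{ij}|\ge\lambda/\gamma$ whenever $0<|\Theta_{ij}|\le\lambda/\gamma$;
- $Z_{ij}=0$ whenever $|\Theta_{ij}|\ge\gamma\lambda$.

This relaxes the first order condition $Z_{ij}\in\lambda\mathrm w(|\Theta_{ij}|)\,\partial|\Theta_{ij}|$. It therefore covers every fixed point of (2.1), and every local minimizer or saddle point of (1.1).

Sun et al. run their algorithm on the sample correlation matrix and rescale the output. This amounts to multiplying the argument of the $(i,j)$ penalty by $(\widehat\Sigma_{ii}\widehat\Sigma_{jj})^{1/2}$. With probability at least $1-C/d$, all these factors lie in $[1/(2\kappa),2\kappa]$. Our choice of $\gamma$ absorbs them, so the results below also hold for that version.

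## 3 Theoretical Results

### 3.1 Assumptions

Let $c_0$ be a sufficiently small constant and $C_0$ a sufficiently large one.

**Assumption 3.1** (Spectrum)**.** The eigenvalues of $\Theta^*$ lie in $[1/\kappa,\kappa]$, where $\kappa\ge2$.

**Assumption 3.2** (Scaling)**.** We have $\sigma\le c_0\lambda$, $\ \lambda^2(s+1)\le c_0$, $\ s\,s_{\max}\le n$ and $\log^6d\le c_0n$.

For the usual choice $\lambda\asymp\sigma$, the second inequality reads $n\gtrsim s\log d$. We need no irrepresentability condition, and no bound on the row sums of $\Sigma^*$ or of the inverse Hessian.

Put $\rho=C_0\log^2d$. Let $\bar s$ be the number of ordered pairs of distinct vertices at distance at most $2\rho$ in the true graph.

**Assumption 3.3** (Admissible Degree)**.** The integer $D$ satisfies $D\log^3d\le c_0n$ or $d\le D\le c_0n$. In addition, at least one of the following holds:
$$\text{(a)}\quad D\le c_0n\sqrt\lambda,\qquad\qquad\text{(b)}\quad\lambda^2\bar s\le c_0.$$

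Condition (a) does not restrict the graph, and it allows $D\asymp n^{3/4}$. Condition (b) is the growth condition. For $\lambda\asymp\sigma$, it holds in the following cases:

- chains and bands of fixed width, if $n\gtrsim s\log^3d$;
- lattices of fixed dimension, if $n\gtrsim s\,\mathrm{polylog}(d)$;
- a star, if $n\gtrsim s_{\max}^2\log d$;
- any graph, if $n\gtrsim s^2\log d$.

### 3.2 Main Theory

Let $s_0$ count the weak edges, that is, the pairs $(i,j)\in S$ with $|\Theta^*_{ij}|<C_0\lambda$. The usual minimal signal strength condition is $s_0=0$.

**Theorem 3.4** (Degree Gap)**.** Under Assumptions 3.1–3.3, the following holds with probability at least $1-C/d$. The oracle estimator exists, and every stationary $\Theta$ with $\deg(\Theta)\le D$ satisfies
$$\|\Theta\|_2\le4\kappa+1\qquad\text{and}\qquad\|\Theta-\widehat\Theta^\circ\|_{\mathrm F}\le C\lambda\sqrt{s_0}.$$
In particular, if $s_0=0$, then $\Theta=\widehat\Theta^\circ$.

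*Proof.* See Appendix A. □

Thus a spectral bound of the kind that earlier work imposes as a constraint holds automatically. The theorem covers stationary points with as many as $dD$ nonzero entries, which can be far more than $n$. It also applies to any algorithm that returns a stationary point, since the degree can be read from the output.

**Corollary 3.5** (Arbitrary Initial Estimator)**.** Suppose that Assumptions 3.1 and 3.2 hold and $s_0=0$. Suppose also that either $d\le c_0n$ and (b) holds, or $d\le c_0n\sqrt\lambda$. With probability at least $1-C/d$, the oracle estimator is the only stationary point and is the global minimizer of (1.1). On the same event, for every symmetric $\Theta^{(0)}$, the iterates (2.1) equal $\widehat\Theta^\circ$ after finitely many steps.

*Proof.* See Appendix A. □

The initial estimator may be chosen adversarially after the data are seen.

## 4 Existence of Spurious Local Minimizers

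When $d>n$, the objective (1.1) is unbounded below along $I+tvv^{\mathrm T}$, where $v\neq0$ and $\widehat\Sigma v=0$. The next result shows that the algorithm can also stop at a wrong finite point.

**Theorem 4.1** (A False Clique)**.** Suppose that Assumptions 3.1 and 3.2 hold, $s_0=0$ and $d\ge2n$. With probability at least $1-C\lambda\log^3n$, problem (1.1) has a strict local minimizer of degree $n$ that is a fixed point of (2.1). Its graph consists of the true edges and a false clique on $n$ vertices.

*Proof.* See Appendix A. □

For $\lambda\asymp\sigma$ this probability tends to one. If (b) also holds, the smallest degree of a spurious stationary point lies between $c_0n/\log^3d$ and $n$.

## 5 Conclusion and Discussions

Under the growth condition, graphical nonconvex optimization has no spurious stationary points until the dimension is comparable to the sample size. In higher dimensions they exist, but each has a vertex with at least $n/\mathrm{polylog}(d)$ neighbors.

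Three questions remain. For graphs violating (b), such as large expanders, we reach only the exponent $3/4$, and we do not know whether it can be improved. The factor $\log^3d$ may not be optimal. Finally, Corollary 3.5 gives no bound on the number of convex programs.

# Appendices

Write $X=\Xi(\Sigma^*)^{1/2}$, where $\Xi$ has independent standard normal entries, and put $q=\lceil2\log d\rceil$. We may assume that $d$ exceeds a large constant, since otherwise the probability bounds are vacuous. The standard facts (G1)–(G4) are stated in Appendix D.

## A Proofs of the Main Results

We use two propositions, proved in Appendices B and C. The first gives an approximate maximum likelihood estimator on a fixed pattern. It plays the part of the primal–dual witness of Ravikumar et al. (2011).

The proposition has two versions. In version (a), put $\mathcal C=S$. In version (b), let $\mathcal C$ consist of the pairs at graph distance between $1$ and $\rho$.

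**Proposition A.1** (Witness)**.** Let Assumption 3.1 hold. Let $G\supseteq S$ be a deterministic pattern for which $\eta=\{(\deg G+\log^2d)/n\}^{1/2}$ is sufficiently small. In either version, with probability at least $1-C/d$, there are symmetric $W,U,E$ with
$$W^{-1}=\widehat\Sigma+U+E$$
and the following properties.

1. $\|W-\Theta^*\|_2+\|E\|_2\le C\eta$.
2. $U_G=0$ and $\|U\|_{\max}\le C\sigma$.
3. $W$ is supported on $G\cup\mathcal C$, and $|W_{ij}-\Theta^*_{ij}|\le C\sigma$ for off-diagonal $(i,j)\notin\mathcal C$. In version (a), this bound holds for all $i\ne j$.
4. $\|E\|_{\mathrm F}\le C\sigma+C\eta\sqrt{|G_{\rm off}|/n}$ in version (a), and $\|E\|_{\mathrm F}\le C\sigma$ in version (b).

The second proposition discretizes positive semidefinite matrices with nearly sparse rows. If $D<d$, call a pattern *allowed* when its degree is at most $D$, and put $\delta^2=D\log^3d/n$. If $D\ge d$, allow only the full pattern, and put $\delta^2=D/n$. For $t\in\{1,4,16,\dots\}$, define
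$$\mathcal B_t=\big\{B_F:\ B\succeq0,\ \operatorname{tr}B\le t,\ F\text{ allowed},\ \|B_{F^c}\|_{\mathrm F}^2\le t\big\}.$$
Let $\mathcal N_t$ be a maximal subset of $\mathcal B_t$ whose pairwise Frobenius distances exceed $4\sqrt t$. We take $\mathcal N_1=\{0\}$.

**Proposition A.2** (Nets)**.** Let Assumption 3.1 hold and $\delta\le1$. Then $\log|\mathcal N_t|\le Cn\delta^2t$. Moreover, there is a set $\mathcal K$ with $\mathbb P(\Xi\in\mathcal K)\ge1-C/d$ such that, for all $\Xi,\Xi'\in\mathcal K$,
$$|\langle\xi,A\rangle|\le C\delta t\qquad\text{for all }t\text{ and all }A\in\mathcal N_t,\tag{A.1}$$
$$|\langle\widehat\Sigma'-\widehat\Sigma,Q\rangle|\le Cn^{-1/2}\|\Xi'-\Xi\|_{\mathrm F}\|Q\|_{\mathrm F}\qquad\text{for symmetric }Q\text{ with }\deg Q\le2D.\tag{A.2}$$
Here $\widehat\Sigma'$ is computed from $\Xi'$.

### A.1 Proofs of Theorem 3.4, Corollary 3.5 and Theorem 4.1

*Proof of Theorem 3.4.* Use the version of $\mathcal C$ that corresponds to the condition, (a) or (b), that holds. Each row of $\mathcal C$ has at most $\sqrt n$ elements. Under (a), this follows from $s_{\max}^2\le s\,s_{\max}\le n$. Under (b), a row with $v$ elements gives $v(v+1)\le\bar s\le n$.

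Increase $D$ by $\lceil2\sqrt n\rceil$. Then, for each $\Theta$ under consideration, $\operatorname{supp}\Theta\cup\mathcal C$ lies in an allowed pattern. Also $D\ge\log^3d$.

Fix a small constant $\varepsilon$, on which the constants $C$ below do not depend. For small enough $c_0$, the quantities $\delta$ and $\lambda\sqrt{|\mathcal C|}$ are at most $\varepsilon$, and all the entrywise bounds $C\sigma$ are at most $\varepsilon\lambda$. Under (a), we also have $D\le\varepsilon n\sqrt\lambda$.

**Step 1: a witness for every net point.** For $A\in\mathcal N_t$, let $G(A)$ consist of the diagonal, $S$, and the pairs with $|A_{ij}|>\lambda/(2\gamma)$. Its degree is at most $2D$, so $\eta^2\le CD/n\le C\varepsilon^2$.

Since $|B_{ij}|\le(B_{ii}+B_{jj})/2$ for $B\succeq0$, we have $\sum_{i,j}|A_{ij}|\le Dt$. Hence $|G(A)_{\rm off}|\le s+2\gamma Dt/\lambda$. In both versions, Proposition A.1 therefore gives
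$$\|E\|_2\le C\varepsilon,\qquad\|E\|_{\mathrm F}\le C\varepsilon\sqrt t.\tag{A.3}$$

Let $\mathcal E_A$ be the intersection of $\mathcal K$ with the event of Proposition A.1 for $G(A)$. It has probability at least $1/2$. Apply (G1) with $x=\log|\mathcal N_t|+t\log d$, and sum over $A$ and $t$. With probability at least $1-C/d$, we have $\Xi\in\mathcal K$, and for every $t$ and every $A\in\mathcal N_t$ there is $\Xi'\in\mathcal E_A$ with
$$\|\Xi'-\Xi\|_{\mathrm F}\le C\varepsilon\sqrt{nt}.\tag{A.4}$$
We work on this event and on that of Lemma A.4. The rest of the proof is deterministic.

**Step 2: choice of the net point.** Let $\Theta$ be a stationary point as in the theorem, and let $F\supseteq\operatorname{supp}\Theta\cup\mathcal C$ be allowed. By spectral calculus, put
$$B=(\Theta-4\kappa I)_+,\qquad K=\Theta-B,\qquad\tau=\max\big(\operatorname{tr}B,\|B_{F^c}\|_{\mathrm F}^2\big).$$
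Let $t$ be the smallest element of $\{1,4,16,\dots\}$ with $t\ge\tau$. There is $A\in\mathcal N_t$ with $\|B-A\|_{\mathrm F}\le5\sqrt t$.

Put $G=G(A)$, take $\Xi'$ from (A.4), and let $W,U,E$ be the witness for $\Xi'$. Define
$$\Delta=\Theta-W,\qquad Q=\Delta-A,\qquad J=\langle W^{-1}-\Theta^{-1},\Delta\rangle.$$
The matrix $Q$ is supported on $F\cup\operatorname{supp}A$, so $\deg Q\le2D$. Since $Q=(B-A)+(K-W)$, Lemma A.3 gives
$$\operatorname{tr}B+\|K-W\|_{\mathrm F}^2\le CJ,\qquad\|Q\|_{\mathrm F}^2\le C(t+J).\tag{A.5}$$
On the other hand,
$$J=\underbrace{\langle U-Z,\Delta\rangle}_{\rm I}+\underbrace{\langle\widehat\Sigma'-\widehat\Sigma,\Delta\rangle}_{\rm II}+\underbrace{\langle E,\Delta\rangle}_{\rm III}.\tag{A.6}$$

**Step 3: the three terms.** The diagonal contributes nothing to I. The pairs in $\mathcal C$ contribute at most
$$2\gamma\lambda\sqrt{|\mathcal C|}\,\big(\operatorname{tr}B+\|K-W\|_{\mathrm F}\big)\le C\varepsilon(t+J).$$
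We claim that each remaining pair contributes at most $C\varepsilon Q_{ij}^2$.

Suppose first that $(i,j)\notin G$. Then $W_{ij}=0$, and the contribution is $(U_{ij}-Z_{ij})\Theta_{ij}$. If $|\Theta_{ij}|\le\lambda/\gamma$, this is nonpositive by Definition 2.1. Otherwise it is at most $\varepsilon\lambda|\Theta_{ij}|$. In that case $|A_{ij}|\le\lambda/(2\gamma)$ gives $|Q_{ij}|\ge|\Theta_{ij}|/2\ge\lambda/(2\gamma)$, and the claim follows.

Suppose next that $(i,j)\in G$. Then $U_{ij}=0$ and $|W_{ij}|\le\varepsilon\lambda$. The contribution $-Z_{ij}(\Theta_{ij}-W_{ij})$ is nonpositive unless $|\Theta_{ij}|\le\varepsilon\lambda$. When $|\Theta_{ij}|\le\varepsilon\lambda$, it is at most $2\gamma\varepsilon\lambda^2$, while
$$|Q_{ij}|\ge\lambda/(2\gamma)-2\varepsilon\lambda\ge\lambda/(4\gamma).\tag{A.7}$$
This proves the claim. By (A.5), ${\rm I}\le C\varepsilon(t+J)$.

For II, write $\Delta=A+Q$. Apply (A.1) to both data sets, and combine (A.2) with (A.4). This gives
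$${\rm II}\le C\varepsilon t+C\varepsilon\sqrt t\,\|Q\|_{\mathrm F}\le C\varepsilon(t+J).$$
Finally, by (A.3) and (A.5),
$${\rm III}\le\|E\|_2\operatorname{tr}B+\|E\|_{\mathrm F}\|K-W\|_{\mathrm F}\le C\varepsilon(t+J).$$
For small $\varepsilon$, (A.6) now yields $J\le C\varepsilon t$.

**Step 4: the spectral bound.** On $F^c$ we have $\Theta=0$, so $B=-(K-W)-W$ there. If $(i,j)\in F^c$ and $W_{ij}\ne0$, then $(i,j)\in G\setminus\mathcal C$ and (A.7) applies. Hence $|W_{ij}|\le4\gamma\varepsilon|Q_{ij}|$ on $F^c$. By (A.5),
$$\tau\le CJ+C\varepsilon^2(t+J)\le C\varepsilon t<t/4.$$
The minimality of $t$ forces $t=1$. Thus $\operatorname{tr}B\le1$ and $\|\Theta\|_2\le4\kappa+1$.

**Step 5: comparison with the oracle.** Now put $\Delta=\Theta-\widehat\Theta^\circ$ and $Z^\circ=(\widehat\Theta^\circ)^{-1}-\widehat\Sigma$. Both $\Theta$ and $\widehat\Theta^\circ$ have bounded spectral norm, so identity (A.8) below gives
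$$c\|\Delta\|_{\mathrm F}^2\le\langle Z^\circ-Z,\Delta\rangle.$$
The matrix $Z^\circ$ vanishes on $S$ and on the diagonal. We bound the off-diagonal terms using Lemma A.4.

- Outside $S$, a term is nonpositive unless $|\Delta_{ij}|>\lambda/\gamma$. It is therefore at most $\gamma\varepsilon\Delta_{ij}^2$.
- On an edge that is not weak, a term vanishes unless $|\Theta_{ij}|<\gamma\lambda$. In that case $|\Delta_{ij}|\ge C_0\lambda/2$, and the term is at most $2\gamma\Delta_{ij}^2/C_0$.
- The weak edges contribute at most $\gamma\lambda\sqrt{s_0}\|\Delta\|_{\mathrm F}$ in total.

For small $\varepsilon$ and large $C_0$, the first two contributions are absorbed into the left side. □

*Proof of Corollary 3.5.* The choice $D=d$ is admissible, so no stationary point differs from $\widehat\Theta^\circ$. Since $\widehat\Sigma\succ0$ almost surely, the sublevel sets of (1.1) are compact subsets of the positive definite cone. A global minimizer therefore exists, and it equals $\widehat\Theta^\circ$.

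For the iterates we use the usual descent argument (Zou and Li, 2008). Up to an additive constant, the objective in (2.1) majorizes (1.1) and agrees with it at $\Theta^{(\ell-1)}$. Hence the iterates with $\ell\ge1$ stay in one sublevel set. On its convex hull, $\mathcal L$ is strongly convex. Each step thus lowers (1.1) by at least a fixed multiple of $\|\Theta^{(\ell+1)}-\Theta^{(\ell)}\|_{\mathrm F}^2$, and these differences tend to zero.

Passing to the limit in the optimality conditions of (2.1) shows that every limit point satisfies Definition 2.1. The slack in $\gamma$ makes continuity of $\mathrm w$ unnecessary here. So $\Theta^{(\ell)}\to\widehat\Theta^\circ$, and Lemmas A.4 and A.5 give finite termination. □

*Proof of Theorem 4.1.* At least $d-s\ge3n/2$ vertices are isolated, and their data columns are independent. Let $X_0$ consist of $n-1$ of these columns, and let $u$ be a unit normal to their span. Among the other isolated columns, choose the column $x$ that minimizes $|r|$, where $r=u^{\mathrm T}x$.

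There are at least $n/2$ candidates. Thus, with probability at least $1-C/n$, we have $|r|\le C\log n/n$, and every column of $X_0$ has squared norm at most $2\kappa n$.

Let $\mathcal I$ index the $n$ chosen columns, and put $\beta=(X_0^{\mathrm T}X_0)^{-1}X_0^{\mathrm T}x$. Block inversion gives
$$(\widehat\Sigma_{\mathcal I\mathcal I})^{-1}=n\begin{pmatrix}(X_0^{\mathrm T}X_0)^{-1}&0\\0&0\end{pmatrix}+\frac n{r^2}\begin{pmatrix}-\beta\\1\end{pmatrix}\begin{pmatrix}-\beta\\1\end{pmatrix}^{\mathrm T}.$$
Condition on $X_0$ and on the projections of all candidates onto $u$. Then $\beta$ is centered Gaussian with covariance $v(X_0^{\mathrm T}X_0)^{-1}$ for some $v\ge1/\kappa$. Given the other coordinates, $\beta_i$ has variance $v/(X_0^{\mathrm T}X_0)_{ii}\ge c/n$. So $\sqrt n\beta_i$ has a bounded conditional density.

Put $\theta=C\lambda\log^2n/n^2\ge\lambda r^2$. For distinct $i,j<n$, the probability that the $(i,j)$ entry of the inverse is smaller than $\gamma\lambda$ in magnitude is at most
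$$\mathbb E\min\Big(1,\frac{C\theta}{\sqrt n|\beta_j|}\Big)\le C\theta\log(e/\theta).$$
In the last row, the probability is at most $C\theta$. By a union bound, all off-diagonal entries have magnitude at least $\gamma\lambda$, except with probability $C\lambda\log^3n$.

The oracle estimator is diagonal on the isolated vertices. Replace its $\mathcal I\times\mathcal I$ block by $(\widehat\Sigma_{\mathcal I\mathcal I})^{-1}$. For the resulting matrix, $Z$ vanishes on $\mathcal I\times\mathcal I$ and equals $Z^\circ$ elsewhere. Lemmas A.4 and A.5 complete the proof. □

### A.2 Technical Lemmas

**Lemma A.3** (Curvature)**.** Let $\Theta\succ0$ and $0\prec W\preceq2\kappa I$. With $B$, $K$ and $J$ as in Step 2, we have $\operatorname{tr}B+\|K-W\|_{\mathrm F}^2\le CJ$.

*Proof.* Let $(\theta_a,u_a)$ and $(\omega_b,v_b)$ be the eigenpairs of $\Theta$ and $W$. Then
$$\langle W^{-1}-\Theta^{-1},\Theta-W\rangle=\sum_{a,b}\langle u_a,v_b\rangle^2\frac{(\theta_a-\omega_b)^2}{\theta_a\omega_b}.\tag{A.8}$$
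Put $T=4\kappa$. The quantity $\operatorname{tr}B+\|K-W\|_{\mathrm F}^2$ is the same weighted sum with terms $(\theta_a-T)_++(\min(\theta_a,T)-\omega_b)^2$.

If $\theta\le T$, the fraction in (A.8) is at least $(\theta-\omega)^2/T^2$. If $\theta>T$, it is at least $\theta/(2T)$, while $\theta-T+(T-\omega)^2\le(T+1)\theta$. □

**Lemma A.4** (Oracle Estimator)**.** Under Assumptions 3.1 and 3.2, with probability at least $1-C/d$, the oracle estimator exists and satisfies
$$\|\widehat\Theta^\circ\|_2\le2\kappa,\qquad\|Z^\circ\|_{\max}\le C\sigma,\qquad\max_{i\ne j}|\widehat\Theta^\circ_{ij}-\Theta^*_{ij}|\le C\sigma.$$

*Proof.* Apply version (a) of Proposition A.1 with $G_{\rm off}=S$. Since $s\,s_{\max}\le n$ and $s\log d\le n$, we get $\|E\|_{\mathrm F}\le C\sigma$. The matrix $W$ is supported on $G$, and $\nabla\mathcal L(W)_G=-E_G$.

The loss is $c$-strongly convex on the Frobenius ball of radius $1/(4\kappa)$ about $W$. As $\sigma$ is small, the constrained minimizer exists and $\|\widehat\Theta^\circ-W\|_{\mathrm F}\le C\sigma$. The inverses of these two matrices are also within $C\sigma$ in Frobenius norm. The claims now follow from properties 1–3. □

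**Lemma A.5** (Stable Fixed Points)**.** Let $\Theta\succ0$ have all its nonzero off-diagonal entries at least $\gamma\lambda$ in magnitude. Suppose that $Z=\Theta^{-1}-\widehat\Sigma$ vanishes on $\operatorname{supp}\Theta$ and that $\|Z\|_{\max}<\lambda/\gamma$. Then $\Theta$ is a strict local minimizer of (1.1), and (2.1) maps a neighborhood of $\Theta$ to $\Theta$.

*Proof.* Near $\Theta$, the penalty is constant in the coordinates of the support, and it has slope at least $\lambda/\gamma$ in the absolute value of each other coordinate. Its increase under a small perturbation $\Delta$ is thus at least $\langle Z,\Delta\rangle$. Strict convexity gives $\mathcal L(\Theta+\Delta)-\mathcal L(\Theta)>-\langle Z,\Delta\rangle$ for $\Delta\ne0$, which proves the first claim. The same slopes show that $\Theta$ satisfies the optimality conditions of (2.1) when the weights come from a nearby matrix. □

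## B Construction of the Witness

*Proof of Proposition A.1.* We expand the likelihood equations in powers of the noise, removing the mean at each order. We then bound the part that was removed.

**Step 1: the recursion.** Let $H=G^c$. On matrices supported on $H$, the map $\mathcal M(Y)=(\Theta^*Y\Theta^*)_H$ is self-adjoint with spectrum in $[\kappa^{-2},\kappa^2]$. Put $\mathcal A(R)=\mathcal M^{-1}(R_H)$, and define
$$Y_1=\xi_G-\mathcal A(\Theta^*\xi_G\Theta^*),\qquad\Delta_1=-\Theta^*Y_1\Theta^*,\qquad V_1=0.$$
For $2\le k\le q$, define
$$R_k=-\sum_{j=1}^{k-1}\Delta_jY_{k-j}\Theta^*,\qquad V_k=\mathbb ER_k,$$
$$Y_k=\mathcal A(R_k-V_k),\qquad\Delta_k=R_k-\Theta^*Y_k\Theta^*.$$
These definitions give, as polynomials in $x$,
$$\Big(\Theta^*+\sum_{k\le q}x^k\Delta_k\Big)\Big(\Sigma^*+\sum_{k\le q}x^kY_k\Big)=I+\sum_{j+k>q}x^{j+k}\Delta_jY_k.\tag{B.1}$$
In particular, $R_k$ is the coefficient of $x^k$ in $(\Sigma^*+\sum_{j<k}x^jY_j)^{-1}$. By induction, all these matrices are symmetric. By construction, $\mathbb EY_k=0$ and $\mathbb E\Delta_k=V_k$, and $\Delta_k-V_k$ is supported on $G$.

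**Step 2: moment bounds.** Put $m_k=\|\Delta_k\|_2+\|Y_k\|_2$. Let $g_k$ be the sum of the Frobenius-to-Frobenius norms of the derivatives of $\Delta_k$ and $Y_k$ with respect to $\Xi$. With $p=q^2$, define
$$a_k=\big\|m_k+\eta\sqrt n\,g_k\big\|_{L^{p/k}}.$$
Note that $\deg G+\log d+p\le Cn\eta^2$.

The derivative of $\xi_G$ in a direction $\dot X$ is $(\dot X^{\mathrm T}X+X^{\mathrm T}\dot X)_G/n$. Bounding it row by row gives $g_1\le C\max_i\|X_{G_i}\|_2/n$, where $X_{G_i}$ holds the columns indexed by row $i$ of $G$. By (G2), $\|g_1\|_{L^p}\le C/\sqrt n$. Now (D.1) and $Y_1=-\Sigma^*\Delta_1\Sigma^*$ give $a_1\le C\eta$.

For $k\ge2$, the product rule gives
$$\|R_k\|_2\le C\sum_{j<k}m_jm_{k-j},\qquad g_k\le C\sum_{j<k}g_jm_{k-j}.$$
Apply Hölder's inequality to both bounds. Then apply (D.1) to $\Delta_k-V_k$, and use $\|V_k\|_2\le\mathbb E\|R_k\|_2$ and $Y_k=\Sigma^*(R_k-\Delta_k)\Sigma^*$. We obtain $a_k\le C\sum_{j<k}a_ja_{k-j}$. The $k$th Catalan number is at most $4^k$, so
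$$a_k\le(C\eta)^k,\qquad\sum_{k\le q}a_k\le C\eta.\tag{B.2}$$

Put $W_0=\Theta^*+\sum_k\Delta_k$, $Y=\sum_kY_k$ and $V=\sum_kV_k$. Then $\|V\|_2\le C\eta$. By (D.2) and (B.2), the variable $\|W_0-\Theta^*-V\|_{\max}+\|Y\|_{\max}$ has $L^q$ norm at most $C\sigma$.

Markov's inequality and (G2) give an event of probability at least $1-C/d$ on which $m_k\le ea_k$ for all $k\le q$ and
$$\|W_0-\Theta^*\|_2\le C\eta,\qquad\|W_0-\Theta^*-V\|_{\max}+\|Y\|_{\max}+\|\xi\|_{\max}\le C\sigma.\tag{B.3}$$
On this event, for small $\eta$, the remainder in (B.1) at $x=1$ has spectral norm at most $C\eta e^{-q}$. Since $\eta\le C\sqrt d\,\sigma$,
$$\|W_0^{-1}-\Sigma^*-Y\|_{\mathrm F}\le C\sigma.\tag{B.4}$$

**Step 3: $V$ is local in the true graph.** Let $\mathcal P_m$ be the following space of random matrices. Each $(i,j)$ entry is a linear combination of monomials $\Xi_{r_1i_1}\cdots\Xi_{r_{2l}i_{2l}}$, $l\ge0$, for which the list $i,j,i_1,\dots,i_{2l}$ splits into pairs whose graph distances sum to at most $m$. These spaces have three properties.

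- $\Xi^{\mathrm T}\Xi\in\mathcal P_0$, and $\mathcal P_m$ contains every deterministic matrix supported on pairs at distance at most $m$.
- $\mathcal P_m$ is closed under restriction to $G$ or $H$, and $\mathcal P_m\mathcal P_{m'}\subseteq\mathcal P_{m+m'}$. For the product, pair the two partners of the summation index and use the triangle inequality.
- The mean of an element of $\mathcal P_m$ is supported on pairs at distance at most $m$. Indeed, in a monomial with nonzero mean, each column index occurs an even number of times. If $i\ne j$, these are the only vertices of odd degree in the multigraph formed by the pairs. The pairs therefore contain a path from $i$ to $j$.

We now expand the inverses in series, as in the decay estimates of Demko, Moss and Smith (1984). In the recursion, replace $\mathcal A$ by $\mathcal A_z$, and replace $\xi$ by $\xi_z=T_z(\Xi^{\mathrm T}\Xi/n-I)T_z$, where
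$$\mathcal A_z(R)=\kappa^{-2}\sum_{m\ge0}z^m(\mathrm{Id}-\kappa^{-2}\mathcal M)^mR_H,\qquad T_z=\kappa^{-1/2}\sum_{m\ge0}\binom{2m}{m}\Big(\frac z4\Big)^m(I-\Theta^*/\kappa)^m.$$
At $z=1$ we recover the original recursion. Both series are analytic, with operator norm at most $C$, for complex $|z|\le z_0=1+\kappa^{-4}$.

By induction, the coefficients of $z^m$ in $R_k$, $Y_k$ and $\Delta_k$ belong to $\mathcal P_{2m+7k-3}$. Hence the coefficient of $z^m$ in $V_k(z)$ is supported on pairs at distance at most $2m+7k$. In particular, $V$ vanishes between different connected components.

Summing entrywise moment bounds shows that $\|\xi_z\|_{\mathrm F}$ has $L^p$ norm at most $Cd\sqrt{p/n}\le Cd^2\sigma$. Hölder's inequality and the Catalan bound, now in Frobenius norm, give $\|V_k(z)\|_{\mathrm F}\le\sigma(Cd^2)^k$ for $|z|\le z_0$. By Cauchy's estimate, the part $V^{\rm far}$ of $V$ at distance greater than $\rho$ satisfies
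$$\|V^{\rm far}\|_{\mathrm F}\le Cq\,\sigma(Cd^2)^qz_0^{-(\rho-7q)/2}\le\sigma,\tag{B.5}$$
provided $C_0$ is large.

**Step 4: the off-diagonal part of $V$.** Let $P$ be the coordinate projection onto the non-isolated vertices. By Step 3, $\|V_{\rm off}\|_{\mathrm F}\le\|PV\|_{\mathrm F}$. The corresponding rows of $G$ contain at most $s+|G_{\rm off}|\le2|G_{\rm off}|$ elements.

By the Gaussian Poincaré inequality, each entry of $\Delta_k$ has variance at most $a_k^2/(n\eta^2)$. With $f_k=(\mathbb E\|P\Delta_k\|_{\mathrm F}^2)^{1/2}$, it follows that
$$f_k\le\frac{a_k}\eta\sqrt{\frac{2|G_{\rm off}|}n}+\|PV_k\|_{\mathrm F},\qquad\|PV_k\|_{\mathrm F}\le\kappa\sum_{j<k}f_ja_{k-j}.$$
Summing over $k$ and using (B.2), we get $\sum_kf_k\le C\sqrt{|G_{\rm off}|/n}$, and then
$$\|V_{\rm off}\|_{\mathrm F}\le C\eta\sqrt{|G_{\rm off}|/n}.\tag{B.6}$$

**Step 5: conclusion.** Let $V'=V_{\rm off}$ in version (a), and $V'=V^{\rm far}$ in version (b). In both cases $\|V'\|_2\le C\eta$. Set
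$$W=W_0-V',\qquad U=Y-\xi,\qquad E=W^{-1}-\Sigma^*-Y.$$
We have $Y_G=\xi_G$, and $W_0-V$ is supported on $G$. Properties 2 and 3 thus follow from (B.3). Since $W^{-1}-W_0^{-1}=W^{-1}V'W_0^{-1}$, properties 1 and 4 follow from (B.3)–(B.6). □

## C Entropy and Concentration

*Proof of Proposition A.2.* Let $\mathcal K_0$ be the event that every submatrix of $X$ with at most $2D$ columns has spectral norm at most $C\sqrt n$. By (G2), with a union bound when $D<d$, it has probability at least $1-C/d$. For two data sets in $\mathcal K_0$, bound (A.2) follows column by column from
$$\langle\widehat\Sigma'-\widehat\Sigma,Q\rangle=n^{-1}\langle X'-X,(X'+X)Q\rangle.$$

If $D\ge d$, then $\mathcal B_t=\{B\succeq0:\operatorname{tr}B\le t\}$, which has Gaussian width at most $Ct\sqrt d$. So (G3) gives $\log|\mathcal N_t|\le Cdt$. Bound (A.1) follows from $\|\xi\|_2\le C\sqrt{d/n}$. From now on, let $D<d$.

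**Step 1: entropy.** We encode matrices by random hyperplane rounding (Goemans and Williamson, 1995), giving each vertex a number of bits proportional to its diagonal entry.

For each point of $\mathcal N_t$, fix a representation $B_F$. Write $B_{ij}=\sqrt{b_ib_j}\cos\phi_{ij}$, where $b_i=B_{ii}$ and $\phi_{ij}$ is the angle between unit vectors $v_i,v_j\in\mathbb R^d$. Let $M$ be a large constant multiple of $D$, and put $k_i=\lfloor Mb_i\rfloor$. Draw one sequence $\zeta_1,\zeta_2,\dots$ of independent standard Gaussian vectors. The *code* of the point consists of the integers $k_i$ and the signs of $\langle\zeta_l,v_i\rangle$ for $l\le qk_i$. Since $\sum_ik_i\le Mt$, there are at most $\{(d+1)2^q\}^{Mt}$ codes.

The signs for $i$ and $j$ disagree with probability $\phi_{ij}/\pi$. Call the point *good* if, whenever $k=\min(k_i,k_j)\ge1$, the frequency of disagreement among the first $qk$ signs is within $k^{-1/2}$ of $\phi_{ij}/\pi$. By Hoeffding's inequality, each point is good with probability at least $1-2d^2e^{-2q}\ge1/2$. Fix a sequence for which at least half of the points are good.

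Suppose that two good points $B_F$ and $B'_{F'}$ share a code. If $k_i\ge k_j\ge1$, then
$$|\cos\phi_{ij}-\cos\phi'_{ij}|\le\frac{2\pi}{\sqrt{k_j}},\qquad\sqrt{b_ib_j}\le\frac{2\sqrt{k_ik_j}}M,\qquad\Big|\sqrt{b_ib_j}-\sqrt{b_i'b_j'}\Big|\le\frac{\sqrt{k_i/k_j}}M.$$
These give $|B_{ij}-B'_{ij}|^2\le Ck_i/M^2\le Cb_i/M$. If $k_j=0$, then $B_{ij}^2\le b_i/M$ and $(B'_{ij})^2\le b'_i/M$. In all cases,
$$|B_{ij}-B'_{ij}|^2\le C(b_i+b_j+b'_i+b'_j)/M.$$
Summing over $F\cup F'$, which has degree at most $2D$, gives $\|(B-B')_{F\cup F'}\|_{\mathrm F}^2\le CDt/M\le t$. Hence $\|B_F-B'_{F'}\|_{\mathrm F}\le3\sqrt t$, and the two points coincide. This proves $\log|\mathcal N_t|\le CDt\log d$.

We also have a volume bound on each of the at most $(d+1)^{dD}$ allowed patterns. With $h_k=\log|\mathcal N_{4^k}|$, the two bounds give
$$h_k\le CD\min\{4^k\log d,\ d(\log d+k)\}.\tag{C.1}$$

**Step 2: chaining.** Fix a symmetric $Q$ of degree at most $2D$. The variable $\langle\xi,Q\rangle$ is centered, with variance at most $C\|Q\|_{\mathrm F}^2/n$. So the subset of $\mathcal K_0$ on which $|\langle\xi,Q\rangle|\le C\|Q\|_{\mathrm F}/\sqrt n$ has probability at least $1/2$. By (G1) and (A.2), for $x\ge1$,
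$$\mathbb P\big(\Xi\in\mathcal K_0,\ |\langle\xi,Q\rangle|>C\|Q\|_{\mathrm F}\sqrt{x/n}\big)\le e^{-x}.\tag{C.2}$$

If $A\in\mathcal N_{4^k}$ with $k\ge1$, then $A/4\in\mathcal B_{4^{k-1}}$. Hence $A$ has a parent $A^-\in\mathcal N_{4^{k-1}}$ for which the link $4^{-k}A-4^{-(k-1)}A^-$ has Frobenius norm at most $8\cdot2^{-k}$.

Apply (C.2) to every link with $x=h_k+k+\log d$. Let $\mathcal K$ be the subset of $\mathcal K_0$ on which all these bounds hold. It has probability at least $1-C/d$. Following parents down to $\mathcal N_1=\{0\}$, we obtain on $\mathcal K$
$$\frac{|\langle\xi,A\rangle|}t\le C\sum_{k\ge1}2^{-k}\sqrt{\frac{h_k+k+\log d}n}\le C\log d\,\sqrt{\frac{D\log d}n}=C\delta.$$
Here we used the first bound in (C.1) for $k\le\log_2d$, and the second for larger $k$. □

## D Preliminary Facts

**(G1) Isoperimetry** (Ledoux and Talagrand, 1991). If $\mathbb P(\Xi\in\mathcal E)\ge1/2$, then $\mathbb P(\operatorname{dist}_{\mathrm F}(\Xi,\mathcal E)\ge\sqrt{2x})\le e^{-x}$.

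**(G2) Sample covariance bounds** (Vershynin, 2010). A fixed submatrix of $X$ with $m$ columns has spectral norm greater than $\sqrt\kappa(\sqrt n+\sqrt m+x)$ with probability at most $2e^{-x^2/2}$. If $\log d\le n$, then $\|\xi\|_{\max}\le C\sigma$ with probability at least $1-C/d$. If $d\le n$, then $\|\xi\|_2\le C\sqrt{d/n}$ with the same probability.

**(G3) Sudakov minoration** (Ledoux and Talagrand, 1991). A $u$-separated subset of a set with Gaussian width $\omega$ has log-cardinality at most $C\omega^2/u^2$.

**(G4) Matrix-valued polynomials.** Let $\Phi(\Xi)$ be a polynomial map into the symmetric matrices, and let $g(\Xi)$ be the Frobenius-to-Frobenius norm of its derivative. For $r\ge1$,
$$\big\|\,\|\Phi-\mathbb E\Phi\|_2\big\|_{L^r}\le C\sqrt{\deg G+\log d+r}\;\|g\|_{L^r}\quad\text{if }\Phi-\mathbb E\Phi\text{ is supported on }G,\tag{D.1}$$
$$\big\|\,\|\Phi-\mathbb E\Phi\|_{\max}\big\|_{L^r}\le C\sqrt{\log d+r}\;\|g\|_{L^r}.\tag{D.2}$$

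*Proof.* For any norm, the Maurey–Pisier inequality (Pisier, 1986) states that
$$\mathbb E\|\Phi-\mathbb E\Phi\|^r\le(\pi/2)^r\,\mathbb E\|\nabla\Phi(\Xi)[\Xi']\|^r,$$
where $\Xi'$ is an independent copy of $\Xi$. Let $\Gamma$ be a standard Gaussian element of the space of symmetric matrices supported on $G$. Given $\Xi$, the matrix $\nabla\Phi(\Xi)[\Xi']$ is centered Gaussian, with covariance dominated by that of $g\Gamma$. By Jensen's inequality, the moments of its norm are at most those of the norm of $g\Gamma$.

Bandeira and van Handel (2016, Theorem 1.1) give $\mathbb E\|\Gamma\|_2\le C\sqrt{\deg G+\log d}$. Also $\mathbb E\|\Gamma\|_{\max}\le C\sqrt{\log d}$ for every $G$, including the full pattern. Gaussian concentration adds at most $C\sqrt r$ to either bound in $L^r$. □
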